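# TRUST IS A CHANGE OF SEVERITY: A SHORT PROOF OF THE STABILITY MARGIN OF PACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inverters on a shared feeder react to one another, and an external condition can strengthen these reactions until the fleet becomes unstable. The main result of the paper introducing PACT locates this threshold for a linearised, periodically driven feeder and shows that exact compensation with trust $g$ multiplies it by $1/(1-g)$. We prove the full result from one inequality that holds at every step and is an equality along one trajectory. The proof needs a maximiser on the unit sphere and one application of the Cauchy–Schwarz inequality. It uses no matrix powers or limits of roots, and quotes neither the spectral theorem nor a stability criterion. It also settles the critical case and extends the stable half to saturating inverters with unequal trust. The factor $1/(1-g)$ alone requires no linear algebra.

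## 1 INTRODUCTION

When agents share physical infrastructure, one agent's correction becomes part of another agent's disturbance. Anonymous (2026), called *the source* below, studies this feedback when an external driver changes the strength of the coupling. Its method, PACT, predicts each agent's disturbance and removes a fraction $g$ of it, called the trust.

**Three statements.** The source names its feedback results as its main results. The first, its Proposition C.12, is our main subject: on a linearised feeder the critical severity is

$$\sigma_c(g)=\frac{1}{(1-g)\,k\,A_{\mathrm{geo}}\,\rho(G)}. \tag{1}$$

Here $k$ is the reaction gain, $A_{\mathrm{geo}}$ is the geometric mean of the driver and $\rho(G)$ is the spectral radius of the coupling. The second, its Proposition C.14, describes oversteer between two routes. We prove both, together with the residual bound that is the only result labelled a theorem in the source's main text.

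**Why existing proofs do more work.** The source solves the feeder recursion and then estimates the solution. This takes one analysis for a long product of driver values, another for a high power of a matrix, and two limit arguments to combine them. The textbook alternative quotes the spectral radius criterion, which already contains the theorem for a constant driver.

**Our approach.** We examine a single step. In a norm weighted by the inverter ratings, take the disturbance that the feeder amplifies most. Because the coupling is reciprocal, the feeder sends the resulting reaction back onto that disturbance. This produces a direction that attains the largest amplification at *every* step. The worst case over a period is therefore the product of the worst cases over its steps, and this product decides both stability and instability.

**Contributions.**

1. **A short, self-contained proof** of the feeder threshold, with the exact worst-case amplification per period (Theorem 4.1, proved in Section A.1).
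2. **Two extensions** from the same steps. The factor $1/(1-g)$ survives nonlinear coupling and feedback hosts (Proposition 4.2), and decay survives saturation and unequal trust (Corollary 4.3).
3. **The companion statements.** Oversteer reduces to a scalar sign recursion (Proposition 4.4). The residual bound is included for completeness (Proposition 4.5).

## 2 RELATED WORK

**Local voltage control.** The closest argument outside the source is that of Zhu & Liu (2015, Proposition 3). They prove a sufficient stability condition for fixed gains by contraction in a diagonally scaled norm, and handle inverter limits through nonexpansive projections. We use both devices. Their scaling, the source's similarity transformation and our weighted norm express the same geometry. Zhou et al. (2018, Theorem 3) give a contraction condition in the unweighted norm.

**Periodic systems.** Reducing a periodic system to its action over one period is the idea of Floquet theory; see Van Dooren & Sreedhar (1994) for discrete time. Stability then follows from the spectral radius formula, of which Tropp (n.d.) and Bochi (n.d.) give elementary proofs.

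**Extremal vectors.** Obtaining an eigenvector from a vector of greatest amplification is the classical first step towards the spectral theorem (Teschl, 2012, Section 5.2). The version with a pair of vectors goes back to Jordan's derivation of the singular value decomposition (Stewart, 1993). We need only this first step, and we write it out.

**Routing.** Oscillation caused by lagged travel information is well documented (Ben-Akiva et al., 1991; Krall et al., 2021). The model and critical trust used here are the source's.

## 3 PROBLEM SETTING

We keep the source's models. A driver $A(t)\in[0,1]$ and a severity $\sigma\ge0$ scale the harm. The host learner issues a *command*, PACT turns it into a *sent* action, and the harm turns that into the *executed* action. For harm on actions, the next state is drawn from the nominal kernel $P_0$ evaluated at the executed joint action.

**Feeder.** There are $n$ inverters with ratings $\bar s_i>0$. Their sensitivity matrix is $S=\sum_m \mathrm{send}_m S_m$, with real class gains $\mathrm{send}_m$. For $i\ne j$, the entry $S_m[i,j]$ adds the scaled reactances of the class $m$ branches common to the paths from the substation to $i$ and to $j$. The diagonal is zero. In particular $S$ is symmetric, which is the only structural property we use.

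Put $G=\operatorname{diag}(\bar s)S$. With $k>0$, the linear model for the reactive powers is

$$d(t)=-\sigma kA(t)\,G\,q^{\mathrm{ex}}(t-1),\qquad q^{\mathrm{sent}}=q^{\mathrm{cmd}}-g\,\hat d,\qquad q^{\mathrm{ex}}=q^{\mathrm{sent}}+d. \tag{2}$$

The estimate is *exact* if $\hat d=d$. We measure vectors by

$$\langle \mathbf x,\mathbf y\rangle=\sum_i \frac{x_iy_i}{\bar s_i},\qquad \|\mathbf x\|^2=\langle \mathbf x,\mathbf x\rangle, \tag{3}$$

and write $\|\cdot\|_2$ for the Euclidean norm. Decay and divergence mean the same in both norms.

**Routing.** A share $f$ of a nonatomic fleet takes route 1 and the rest takes route 2. The travel time gap $\Gamma(f)=\tau_1(f)-\tau_2(f)$ is strictly increasing and vanishes at $f^E\in(0,1)$. This includes the source's affine travel times. The host's fixed logits $\ell_j$ give a share $f_0\in(f^E,1)$.

PACT forecasts both travel times exactly at the previous share and replaces $\ell_j$ by $\ell_j-g\kappa z_j$. Here $\kappa>0$ and $z_j$ is the standardised forecast, set to zero on a tie. Two distinct numbers lie one population standard deviation on either side of their mean, so $z_1=-z_2=\operatorname{sign}\Gamma(f(t-1))$ and

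$$\operatorname{logit}f(t)=\operatorname{logit}f_0-2\kappa g\operatorname{sign}\Gamma(f(t-1)),\qquad f(0)=f_0. \tag{4}$$

**Lift.** Below saturation, a droop $\delta_i\in[0,\delta_{\max}]$ with $\delta_{\max}<1$ gives $a_i^{\mathrm{ex}}=(1-\delta_i)a_i^{\mathrm{sent}}$. Given a predicted droop $\hat y_i$, PACT sends $a_i^{\mathrm{cmd}}/(1-\hat c_i)$, where $\hat c_i=\operatorname{clip}(g_i\hat y_i,0,\delta_{\max})$.

**Predictions.** The true excess $y_i^\star$ is $d_i/\bar s_i$ on the feeder and $\delta_i$ on the lift. Below saturation it is by definition linear in agent $i$'s load channels. The regressor $\boldsymbol\psi_i$ consists of a constant $1$ and an invertible affine image of these channels, so $y_i^\star=\boldsymbol\beta_i^{\star\top}\boldsymbol\psi_i$ for a coefficient vector $\boldsymbol\beta_i^\star$. The prediction is $\hat y_i=\hat{\boldsymbol\beta}_i^\top\boldsymbol\psi_i$, and on the feeder $\hat d_i=\bar s_i\hat y_i$.

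## 4 THE FEEDBACK LOOP, ONE STEP AT A TIME

**The threshold.** The following statement contains the source's Proposition C.12. It adds Eq. (6) and part (iii).

**Theorem 4.1** (Feeder threshold)**.** In model (2), let the commands be exogenous, the estimates exact and the trust $g\in[0,1]$ common to all agents. Let $\rho(G)>0$, and let $A$ have period $T$ and geometric mean $A_{\mathrm{geo}}>0$. Put $\Theta_g=(1-g)\sigma kA_{\mathrm{geo}}\rho(G)$. The difference $\mathbf v$ of two executed trajectories with the same commands satisfies

$$\mathbf v(t)=-(1-g)\,\sigma kA(t)\,G\,\mathbf v(t-1)\qquad(t\ge1), \tag{5}$$

$$\|\mathbf v(t+T)\|\le\Theta_g^{\,T}\,\|\mathbf v(t)\|\qquad(t\ge0). \tag{6}$$

For some real $\mathbf v(0)\ne\mathbf 0$, Eq. (6) is an equality at every $t$. Moreover:

**(i)** If $\Theta_g<1$, then $\mathbf v(t)\to\mathbf 0$ from every initial condition.

**(ii)** If $\Theta_g>1$, then $\|\mathbf v(t)\|\to\infty$ from some initial condition.

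**(iii)** If $\Theta_g=1$, then every $\mathbf v$ is bounded and some $\mathbf v$ does not decay.

For $g<1$ the critical severity is thus given by Eq. (1), so $\sigma_c(g)=\sigma_c(0)/(1-g)$. For $g=1$, $q^{\mathrm{ex}}(t)=q^{\mathrm{cmd}}(t)$ for all $t\ge1$ at every severity.

**Where the factor comes from.** Linear algebra is needed only to find $\sigma_c(0)$. The dependence on trust is a change of parameter.

**Proposition 4.2** (Trust rescales severity)**.** Let $d(t)=\sigma F_t$, where $F_t$ and the command $q^{\mathrm{cmd}}(t)$ are arbitrary functions of the earlier executed actions. Let $q^{\mathrm{ex}}(t)=C_t\big(q^{\mathrm{sent}}(t)+d(t)\big)$ for arbitrary maps $C_t$. Assume that none of these functions depends on $(\sigma,g)$. With exact estimates and the same initial condition, the executed trajectories at $(\sigma,g)$ and at $((1-g)\sigma,0)$ coincide. For $g<1$, every severity threshold defined by the executed trajectories is therefore multiplied by $1/(1-g)$.

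Here $F_t$ may involve a nonlinear power flow and $C_t$ may impose capability limits.

**Saturation and unequal trust.** The source's full feeder model clips each reaction $d_i$ to $[-\bar s_iq_{\mathrm{sat}},\bar s_iq_{\mathrm{sat}}]$ and each executed action to an exogenous capability interval.

**Corollary 4.3** (Decay with limits)**.** In the setting of Theorem 4.1, restore both clips and let $\hat d$ equal the clipped reaction. Give agent $i$ a trust schedule $g_i(t)\in[g,1]$, the same in both trajectories. Then Eq. (6) and part (i) still hold.

**Steering.** The next statement contains the source's Proposition C.14. It allows nonlinear travel times and adds the critical case.

**Proposition 4.4** (Oversteer)**.** In model (4), define $f_\pm(g)$ and $g^E$ by

$$\operatorname{logit}f_\pm(g)=\operatorname{logit}f_0\pm2\kappa g,\qquad g^E=\frac{\operatorname{logit}f_0-\operatorname{logit}f^E}{2\kappa}.$$

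**(i)** If $g<g^E$, then $f(t)=f_-(g)$ for $t\ge1$. The gap is positive and strictly decreasing in $g$.

**(ii)** If $g>g^E$, then from $t=1$ the share alternates between $f_-(g)<f^E$ and $f_+(g)>f_0$. The forecast ranks the routes wrongly at every step, and the gap exceeds $\Gamma(f_0)$ at every even $t\ge2$.

**(iii)** If $g=g^E$, then the share alternates between $f^E$ and $f_0$.

**Inexact estimates.** The last statement is the source's Theorem 4.1. Its proof there is already a direct calculation, which we follow without claiming a simplification.

**Proposition 4.5** (Residual)**.** Consider a step below saturation with $g_i\in[0,1]$, and put $\epsilon_i=(1-g_i)y_i^\star+g_i(\boldsymbol\beta_i^\star-\hat{\boldsymbol\beta}_i)^\top\boldsymbol\psi_i$.

**(i)** On the feeder, with $a_i=q_i/\bar s_i$,

$$a_i^{\mathrm{ex}}=a_i^{\mathrm{cmd}}+\epsilon_i,\qquad |\epsilon_i|\le(1-g_i)|y_i^\star|+g_i\|\boldsymbol\beta_i^\star-\hat{\boldsymbol\beta}_i\|_2\|\boldsymbol\psi_i\|_2 .$$

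**(ii)** On the lift,

$$a_i^{\mathrm{ex}}=\frac{1-\delta_i}{1-\hat c_i}\,a_i^{\mathrm{cmd}},\qquad \|a_i^{\mathrm{ex}}-a_i^{\mathrm{cmd}}\|_2\le\frac{(1-g_i)\delta_i+g_i|\hat y_i-\delta_i|}{1-\delta_{\max}}\,\|a_i^{\mathrm{cmd}}\|_2 .$$

An agent with full trust and an exact estimate executes its command. If all agents do, the step follows $P_0(\cdot\mid s,\mathbf a^{\mathrm{cmd}})$.

## 5 COMPARISON WITH EXISTING PROOFS

The source's proof is the only one we know of the feeder theorem as stated. Table 1 also lists the two standard routes that could be adapted to it.

Table 1: What each route requires once the recursion (5) is known.

| Route | Spectral facts taken as known | Remaining work |
|---|---|---|
| Source | Powers of a symmetric matrix have norm $\rho^t$; a real eigenvector attains $\rho$ | Closed-form solution, two-sided bound on the driver product, limit of its $t$-th root, similarity with a condition number, two limit arguments |
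| Floquet reduction | Spectral radius criterion for general matrices | Transition matrix over a period, passage to intermediate times |
| Scaled contraction (Zhu & Liu, 2015) | The norm of a symmetric matrix is its largest absolute eigenvalue | Contraction estimate, to which periodic gains and instability must be added |
| Section A.1 | None | One Cauchy–Schwarz chain at a maximiser, one product of $T$ numbers |

Two things account for the saving. First, one extremal vector supplies both the upper bound and the trajectory that attains it, so the rest of the spectrum is never constructed. Second, the estimate loses no constant at any step. It can therefore be multiplied over exactly one period, and both directions of the theorem are read from the same geometric sequences.

## 6 LIMITATIONS AND FUTURE WORK

The original proof is already elementary and our tools are classical, so the gain is a shorter argument with fewer prerequisites and a sharper conclusion. Like the source's, our threshold proof uses the symmetry of $S$.

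All the feedback results assume exact estimates. In Proposition 4.2 this is a strong assumption, because a linear regression need not represent a nonlinear $F_t$. Corollary 4.3 does not cover trust that differs between the two trajectories. Including the estimator's dynamics in the loop would require a further argument. We do not revisit the source's tracking and return bounds, which it describes as classical and on which its feedback results do not depend.

## 7 CONCLUSION

Exact compensation at trust $g$ makes the fleet behave as an uncompensated one at severity $(1-g)\sigma$. On the linear feeder, reciprocity makes one direction the worst at every step. These two facts give the instability threshold, its dependence on trust and the behaviour at the threshold itself.

## AI USE STATEMENT

This paper was written by an AI model. No code was run, and all arguments can be checked by hand.

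## REFERENCES

Anonymous. Stationary alone, drifting together: Adapting to interaction-mediated nonstationarity in multi-agent reinforcement learning. Under review at ICLR 2027, 2026.

Moshe Ben-Akiva, André de Palma, and Isam Kaysi. Dynamic network models and driver information systems. *Transportation Research Part A*, 25(5):251–266, 1991.

Jairo Bochi. Another proof of the spectral radius formula. Note, n.d. personal.science.psu.edu/jzd5895/docs/SRF.pdf.

Verena Krall, Max F. Burg, Friedrich Pagenkopf, Henrik Wolf, Marc Timme, and Malte Schröder. Obscuring digital route choice information prevents delay-induced congestion. *arXiv:2105.11790*, 2021.

G. W. Stewart. On the early history of the singular value decomposition. *SIAM Review*, 35(4):551–566, 1993.

Gerald Teschl. *Ordinary Differential Equations and Dynamical Systems*. American Mathematical Society, 2012.

Joel A. Tropp. An elementary proof of the spectral radius formula for matrices. Note, n.d.

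Paul Van Dooren and J. Sreedhar. When is a periodic discrete-time system equivalent to a time-invariant one? *Linear Algebra and its Applications*, 212/213:131–151, 1994.

Xinyang Zhou, Masoud Farivar, Zhiyuan Liu, Lijun Chen, and Steven Low. Reverse and forward engineering of local voltage control in distribution networks. *arXiv:1801.02015*, 2018.

Hao Zhu and Hao Jan Liu. Fast local voltage control under limited reactive power: Optimality and stability analysis. *arXiv:1510.07013*, 2015.

## A PROOFS

The proofs follow the order of Section 4. None invokes a result of the source or of any other reference.

### A.1 THE FEEDER THRESHOLD

**Theorem 4.1** (restated in brief)**.** The difference $\mathbf v$ obeys Eq. (5), and its worst-case amplification over a period is exactly $\Theta_g^{\,T}$. Every $\mathbf v$ decays if $\Theta_g<1$, some $\mathbf v$ diverges if $\Theta_g>1$, and at $\Theta_g=1$ all are bounded but not all decay.

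*Proof.* *The recursion.* With $\hat d=d$, Eq. (2) reads $q^{\mathrm{ex}}=q^{\mathrm{cmd}}+(1-g)d$. This proves the claim at $g=1$, and taking the difference of two trajectories gives Eq. (5).

*One step.* Choose a real unit vector $\mathbf u$ that maximises $\|G\mathbf u\|$, and call the maximum $\lambda$. It is positive because $G\ne0$, so $\mathbf w=G\mathbf u/\lambda$ is a unit vector. The form $\langle\mathbf x,G\mathbf y\rangle=\mathbf x^\top S\mathbf y$ is symmetric, hence

$$\lambda=\langle\mathbf w,G\mathbf u\rangle=\langle G\mathbf w,\mathbf u\rangle\le\|G\mathbf w\|\le\lambda .$$

Equality in Cauchy–Schwarz forces $G\mathbf w=\lambda\mathbf u$. Therefore $G(\mathbf u\pm\mathbf w)=\pm\lambda(\mathbf u\pm\mathbf w)$, and at least one of the vectors $\mathbf u\pm\mathbf w$ is nonzero. Call it $\mathbf e$. No eigenvalue has modulus above $\lambda$, since $\|G\mathbf x\|^2\le\lambda^2\|\mathbf x\|^2$ extends to complex $\mathbf x$ by adding the inequalities for its real and imaginary parts. Thus $\lambda=\rho(G)$, and Eq. (5) gives

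$$\|\mathbf v(t)\|\le(1-g)\,\sigma kA(t)\,\rho(G)\,\|\mathbf v(t-1)\|. \tag{7}$$

If $\mathbf v(0)=\mathbf e$, then $\mathbf v(t)$ remains a multiple of $\mathbf e$ and Eq. (7) is always an equality.

*One period.* Any $T$ consecutive factors in Eq. (7) have product $\Theta_g^{\,T}$. This is Eq. (6), with equality for $\mathbf v(0)=\mathbf e$. On each residue class of $t$ modulo $T$, the norms are therefore bounded by a geometric sequence of ratio $\Theta_g^{\,T}$. For $\mathbf v(0)=\mathbf e$ they form such a sequence, and its terms are positive when $\Theta_g>0$ because no factor then vanishes. Parts (i)–(iii) follow, and $\Theta_g=1$ is Eq. (1). □

**Example.** Take $\bar s=(1,4)$ and $S[1,2]=1$, so that $G=\left(\begin{smallmatrix}0&1\\4&0\end{smallmatrix}\right)$ and $\|G\mathbf x\|=2\|\mathbf x\|$ for all $\mathbf x$. We may take $\mathbf u=(1,0)$, $\mathbf w=(0,2)$ and $\mathbf e=(1,2)$. Let $k=1$ and let $A$ alternate between $1$ and $1/4$. Then $\Theta_g=(1-g)\sigma$, and $G^2=4I$ confirms that $\mathbf v(t+2)=\Theta_g^2\,\mathbf v(t)$. The weights matter: $\|G\|_2=4$, so the unweighted one-step bound would certify only half of the stable range.

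### A.2 THE TWO EXTENSIONS

*Proof of Proposition 4.2.* With exact estimates,

$$q^{\mathrm{ex}}(t)=C_t\big(q^{\mathrm{cmd}}(t)+(1-g)\sigma F_t\big).$$

This rule determines each executed action from the earlier ones, and it involves $\sigma$ and $g$ only through $(1-g)\sigma$. □

*Proof of Corollary 4.3.* Now $q_i^{\mathrm{ex}}$ is a clip of $q_i^{\mathrm{cmd}}+(1-g_i(t))d_i$, and $d_i$ is a clip of $-\sigma kA(t)\,(Gq^{\mathrm{ex}}(t-1))_i$. Clipping two numbers to the same interval does not increase their distance, so

$$|v_i(t)|\le(1-g)\,\sigma kA(t)\,\big|(G\mathbf v(t-1))_i\big| .$$

Square, divide by $\bar s_i$ and sum over $i$. The bound $\|G\mathbf x\|\le\rho(G)\|\mathbf x\|$ from Section A.1 then gives Eq. (7), and multiplying over a period gives Eq. (6) and part (i). □

### A.3 STEERING

*Proof of Proposition 4.4.* Use the coordinate $x=(\operatorname{logit}f-\operatorname{logit}f^E)/(2\kappa)$. The gap increases strictly with $x$ and has the sign of $x$. The shares $f^E$, $f_0$ and $f_\pm(g)$ become $0$, $g^E$ and $g^E\pm g$, and Eq. (4) becomes

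$$x(t)=g^E-g\operatorname{sign}x(t-1),\qquad x(0)=g^E>0 .$$

Thus $x(1)=g^E-g$, and its sign decides the case.

(i) If it is positive, it is a fixed point, and it decreases strictly in $g$.

(ii) If it is negative, the next value is $g^E+g>x(0)$, and the two values alternate. The forecast gap has the sign of $x(t-1)$ and the realised gap has the sign of $x(t)$, so they are always opposite.

(iii) If it is zero, the next value is $x(0)$. □

### A.4 THE RESIDUAL

*Proof of Proposition 4.5.* By definition, $\epsilon_i=(1-g_i)y_i^\star+g_i(y_i^\star-\hat y_i)=y_i^\star-g_i\hat y_i$.

(i) Dividing the $i$-th coordinate of Eq. (2), with trust $g_i$, by $\bar s_i$ gives $a_i^{\mathrm{ex}}-a_i^{\mathrm{cmd}}=y_i^\star-g_i\hat y_i=\epsilon_i$. Bound the two terms of $\epsilon_i$ separately, the second by Cauchy–Schwarz.

(ii) Substituting the sent action gives the formula for $a_i^{\mathrm{ex}}$, and hence

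$$a_i^{\mathrm{ex}}-a_i^{\mathrm{cmd}}=\frac{\hat c_i-\delta_i}{1-\hat c_i}\,a_i^{\mathrm{cmd}} .$$

The denominator is at least $1-\delta_{\max}$. Clipping to an interval that contains $\delta_i$ cannot move a point further from $\delta_i$, so $|\hat c_i-\delta_i|\le|\epsilon_i|\le(1-g_i)\delta_i+g_i|\hat y_i-\delta_i|$.

With full trust and an exact estimate, $\epsilon_i=0$, so $a_i^{\mathrm{ex}}=a_i^{\mathrm{cmd}}$ in both cases. When this holds for all agents, $P_0(\cdot\mid s,\mathbf a^{\mathrm{ex}})=P_0(\cdot\mid s,\mathbf a^{\mathrm{cmd}})$. □
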